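\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\MSD}{MSD}
\DeclareMathOperator{\cov}{cov}
\newcommand{\om}{\omega}
\newcommand{\ud}{\,\mathrm{d}}

\title{Elementary Proofs for ARMA Noise Filters\\ in Particle Tracking Microrheology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Camera errors in particle tracking distort the mean squared displacement (MSD) at short lags. Ling et al.\ model these errors by passing the true trajectory through an ARMA filter. Their main theorem states that such filters reproduce the MSD of any high-frequency noise with a continuous spectral ratio, with relative error uniformly small over all lags. A companion theorem identifies the filters which leave the long-time MSD unchanged. In this article, we give short proofs of both. For the main theorem we write down a filter, $(1+h/m)^m$, which is causal and invertible by inspection, so that no spectral factorization is required. For the companion theorem, the triangle inequality replaces all Fourier analysis. The latter theorem needs a sign convention and a divergent MSD, and we show that it is false without either.
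\end{abstract}

\section{Introduction}

Passive microrheology infers the mechanical properties of a soft material from the thermal motion of probes embedded in it \citep[e.g.,][]{mason95}. The central quantity is the mean squared displacement of the probe positions $X_n$,
\[
  \MSD_X(n) = E\bigl[(X_n - X_0)^2\bigr],
\]
which in biological fluids often grows like $n^\alpha$ with $0<\alpha<1$. The recorded positions $Y_n$ differ from the true ones through motion blur and imperfect localization \citep{savin05}. Such errors are called \emph{high-frequency} if their effect disappears at long lags:
\begin{equation}\label{eq:hf}
  \lim_{n\to\infty} \frac{\MSD_Y(n)}{\MSD_X(n)} = 1.
\end{equation}

\citet{ling19} model $Y$ as an autoregressive/moving-average (ARMA) filter of $X$, and support this choice with two results. Their Theorem~1 translates \eqref{eq:hf} into a linear restriction on the filter coefficients. Their Theorem~2, the main one, says that the filters approximate the MSD of every high-frequency noise whose spectral ratio is continuous. Our numbering and comments refer throughout to their 2019 preprint.

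In this article, we simplify both proofs. The approximation theorem is obtained under its original hypotheses, with a choice of a pure MA or a pure AR filter, from the Weierstrass theorem and the limit $(1+w/m)^m\to e^w$. The restriction theorem is obtained by rearranging the ARMA equation, after a necessary correction to its statement.

Section~\ref{sec:existing} describes the existing arguments and the origin of the ideas we use. Section~\ref{sec:method} states the results, and Section~\ref{sec:disc} discusses them. The proofs are in Appendix~\ref{app}.

\section{Existing Arguments}\label{sec:existing}

\subsection{Fej\'er Summability}

For the restriction theorem, \citet[Lemma~2]{ling19} express each MSD as a Fej\'er mean of the power spectral density (PSD) of the increments, and then exchange the limits of long lag and low frequency. The argument treats sufficiency only. It also uses positivity of the PSD at the origin, which fails for fractional Brownian motion (fBM) with $\alpha<1$. For regularly varying MSDs such as that of fBM, one can instead appeal to the Abelian--Tauberian theorem of \citet{deligiannidis13}.

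We stay in the time domain, and split the filtered process into a multiple of its input and a stationary remainder. This is the idea of the decomposition of \citet{beveridge81}, which \citet{phillips92} developed into a general tool for linear processes.

\subsection{Spectral Factorization}

For the approximation theorem, the task is to find an \emph{invertible} filter whose squared gain is close to a given function. \citet{ling19} take it from Corollary~4.4.1 of \citet{brockwell91}. The proof behind that corollary approximates the function by a positive trigonometric polynomial, and then carries out a Fej\'er--Riesz factorization: it splits the polynomial over $\mathbb C$, pairs each root with its reciprocal, keeps the roots outside the unit circle, and recovers a real filter and its scale.

We approximate the logarithm instead, after which there is nothing to factor. Passing to the log-spectrum is a classical idea of Szeg\H{o} and Kolmogorov. It underlies the exponential model of \citet{bloomfield73}, and \citet{mian82} use it to avoid root finding in filter design. Power transformations connecting the exponential, AR and MA spectra are studied by \citet{proietti19}. The final passage from gains to MSDs is the one used by \citet{ling19}. Our contribution is to combine these ideas into short, self-contained proofs.

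\section{Proposed Method}\label{sec:method}

All processes are real and indexed by $\mathbb Z$, and their increments $\Delta X_n = X_{n+1}-X_n$ are second-order stationary with mean zero. When the increments have a PSD, it is the nonnegative even integrable function $S_{\Delta X}$ for which
\begin{equation}\label{eq:psd}
  \cov(\Delta X_0, \Delta X_n) = \int_{-\pi}^{\pi} e^{-in\om} S_{\Delta X}(\om) \ud\om.
\end{equation}
Consider real polynomials $\theta(z) = 1-\sum_{i=1}^p \theta_i z^i$ and $\rho(z) = \sum_{j=0}^q \rho_j z^j$ satisfying the causality and invertibility conditions
\begin{equation}\label{eq:stat}
  \theta(z)\ne 0 \quad\text{and}\quad \rho(z) \ne 0 \qquad \text{for } |z|\le 1.
\end{equation}
The process $Y$ is an ARMA$(p,q)$ filter of $X$, with transfer function $\psi=\rho/\theta$, if
\begin{equation}\label{eq:arma}
  Y_n = \sum_{i=1}^p \theta_i Y_{n-i} + \sum_{j=0}^q \rho_j X_{n-j}.
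\end{equation}
For the purpose of computing MSDs, it is equivalent to impose \eqref{eq:arma} on the increments (Appendix~\ref{app:basic}). The filters which preserve the long-time MSD are as follows.

\begin{theorem}\label{thm:restriction}
Let $Y$ be an ARMA$(p,q)$ filter of $X$, and suppose that $\MSD_X(n)\to\infty$. Then
\[
  \lim_{n\to\infty}\frac{\MSD_Y(n)}{\MSD_X(n)} = \psi(1)^2.
\]
In particular, under the sign convention $\rho_0>0$, condition \eqref{eq:hf} is equivalent to
\begin{equation}\label{eq:restr}
  \rho_0 = 1-\sum_{i=1}^p\theta_i-\sum_{j=1}^q\rho_j.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:thm1}, does not require a PSD to exist. The main theorem is proved independently in Appendix~\ref{app:thm2}, and makes no assumption on the growth of the MSD.

\begin{theorem}\label{thm:approx}
Let $X$ and $Y$ satisfy \eqref{eq:hf}, and suppose that the PSD ratio $g=S_{\Delta Y}/S_{\Delta X}$ is continuous on $[-\pi,\pi]$. Then for every $\epsilon>0$ there is an ARMA filter $Y^\star$ of $X$, satisfying \eqref{eq:stat}, such that
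\begin{equation}\label{eq:approx}
  \left|\frac{\MSD_{Y^\star}(n)}{\MSD_Y(n)}-1\right|<\epsilon \qquad\text{for all } n\ge1.
\end{equation}
The filter may be chosen to be pure MA ($p=0$), or to be pure AR ($q=0$).
\end{theorem}

At $n=0$ both MSDs are zero. We use the hypothesis on $g$ only in the form $S_{\Delta Y}=gS_{\Delta X}$ a.e., with $g$ continuous, even and nonnegative. Thus $g$ may have zeros, and the PSDs may vanish or be unbounded.

\begin{remark}
In \citet{ling19} the second condition in \eqref{eq:stat} is printed with $\rho_0-\sum_{j\ge1}\rho_jz^j$ in place of $\rho(z)$. We use the sign which expresses invertibility of \eqref{eq:arma}. The two versions coincide for $q=0$, so Theorem~\ref{thm:approx} holds under either reading.
\end{remark}

\subsection{Necessity of the Conditions in Theorem~\ref{thm:restriction}}

The original statement of Theorem~\ref{thm:restriction} mentions neither $\rho_0>0$ nor $\MSD_X(n)\to\infty$. A sign convention is needed because $Y=-X$ satisfies \eqref{eq:hf} but not \eqref{eq:restr}.

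To see that divergence is needed, let $X$ be any process whose increments have a nonzero PSD, and write $\gamma(n)=\cov(\Delta X_0,\Delta X_n)$. The MA(1) filter $Y_n=\frac23X_n+\frac13X_{n-1}$ satisfies \eqref{eq:stat} and \eqref{eq:restr}. Apply the identity
\[
  \bigl(\tfrac23U+\tfrac13V\bigr)^2=\tfrac23U^2+\tfrac13V^2-\tfrac29(U-V)^2
\]
to $U=X_n-X_0$ and $V=X_{n-1}-X_{-1}$, for which $U-V=\Delta X_{n-1}-\Delta X_{-1}$. Taking expectations gives
\[
  \MSD_Y(n)=\MSD_X(n)-\tfrac49\bigl\{\gamma(0)-\gamma(n)\bigr\}.
\]
Here $\gamma(0)>0$, and $\gamma(n)\to0$ by the Riemann--Lebesgue lemma. So this filter satisfies \eqref{eq:hf} only if $\MSD_X(n)\to\infty$. In the spectral setting of \citet{ling19}, the original statement is therefore false for \emph{every} process which our growth condition excludes. For example, if the positions $X_n$ are white noise, the MSD ratio tends to $5/9$.

\section{Discussion}\label{sec:disc}

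The two theorems have elementary explanations. An ARMA filter multiplies each displacement by $\psi(1)$, up to an error of bounded variance, and this yields the coefficient restriction. The exponential of a polynomial can have nearly any prescribed gain and never vanishes, and this yields the approximation. Neither Fej\'er summability of the PSD nor the Fej\'er--Riesz theorem plays a role, and the MA and AR approximations come from the same formula with opposite signs of $m$.

Like the original proof, ours makes no attempt to keep the order of the filter small. It therefore does not explain why the filters of order one and two perform so well in the experiments of \citet{ling19}.

\appendix

\section{Calculations for ARMA Filters}\label{app}

\subsection{Relationship Between Filters, PSD and MSD}\label{app:basic}

We recall the basic rule for linear filters \citep[Theorem~4.4.1]{brockwell91}: if $\psi(z)=\sum_{k\ge0}\psi_kz^k$ has absolutely summable coefficients, then $\Delta Y_n=\sum_k\psi_k\Delta X_{n-k}$ is stationary, and when $\Delta X$ has a PSD,
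\begin{equation}\label{eq:gain}
  S_{\Delta Y}(\om)=|\psi(e^{-i\om})|^2S_{\Delta X}(\om).
\end{equation}
Under \eqref{eq:stat} this applies to $\psi=\rho/\theta$, and gives the stationary solution of \eqref{eq:arma} on the increment scale. On the position scale, the two sides of \eqref{eq:arma} then differ by a random variable $W$ that does not depend on $n$. Subtracting $W/\theta(1)$ from every $Y_n$ gives \eqref{eq:arma} exactly, and changes no displacement.

Next, squaring $X_n-X_0=\sum_{j=0}^{n-1}\Delta X_j$ and using \eqref{eq:psd} gives
\begin{equation}\label{eq:msd}
  \MSD_X(n)=\int_{-\pi}^{\pi}K_n(\om)S_{\Delta X}(\om)\ud\om,
  \qquad K_n(\om)=\Bigl|\sum_{j=0}^{n-1}e^{-ij\om}\Bigr|^2.
\end{equation}
All we need to know about $K_n$ is that it is positive almost everywhere for $n\ge1$.

\subsection{Proof of Theorem~\ref{thm:restriction}}\label{app:thm1}

\begin{proof}
Write $\|U\|=E[U^2]^{1/2}$, and rearrange \eqref{eq:arma} as
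\[
  \theta(1)Y_n-\rho(1)X_n=\sum_{i=1}^p\theta_i(Y_{n-i}-Y_n)+\sum_{j=1}^q\rho_j(X_{n-j}-X_n).
\]
Since the increments are stationary, the norm of each term on the right does not depend on $n$. Let $C$ be the sum of these norms. Subtracting the same equation at $n=0$ and dividing by $\theta(1)$, we get from the triangle inequality
\[
  \Bigl|\sqrt{\MSD_Y(n)}-|\psi(1)|\sqrt{\MSD_X(n)}\Bigr|
  \le\bigl\|(Y_n-Y_0)-\psi(1)(X_n-X_0)\bigr\|\le\frac{2C}{|\theta(1)|}.
\]
Dividing by $\sqrt{\MSD_X(n)}\to\infty$ proves the limit. By \eqref{eq:stat}, $\psi$ is continuous and nonzero on $[0,1]$, so $\psi(1)$ has the sign of $\psi(0)=\rho_0$. For $\rho_0>0$, the limit therefore equals one exactly when $\rho(1)=\theta(1)$, which is \eqref{eq:restr}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:thm2}

\begin{proof}
By \eqref{eq:hf}, neither PSD is zero almost everywhere, so by \eqref{eq:msd} both MSDs are positive for $n\ge1$. Their ratio tends to one, and hence $L=\sup_{n\ge1}\MSD_X(n)/\MSD_Y(n)$ is finite. Put $\delta=\epsilon/(4L)$.

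Since $g$ is even, $\frac12\log(g(\om)+\delta)$ is a continuous function of $\cos\om\in[-1,1]$. By the Weierstrass theorem it is a uniform limit of real polynomials in $\cos\om$, that is, of finite sums $\sum_k a_k\cos k\om$. Such a sum is the real part of $h(e^{-i\om})$, where $h(z)=\sum_k a_kz^k$. As $|e^h|^2=e^{2\operatorname{Re}h}$, we can fix a real polynomial $h$ with
\[
  \Bigl|\,\bigl|e^{h(e^{-i\om})}\bigr|^2-g(\om)\Bigr|<2\delta\qquad\text{for all }\om.
\]
Let $A=\max_{|z|\le1}|h(z)|$, and for an integer $m$ with $|m|>A$ define
\[
  \psi(z)=\Bigl(1+\frac{h(z)}{m}\Bigr)^m.
\]
The polynomial in parentheses has no zeros in $|z|\le1$. Thus $\psi$ is the transfer function of a filter $Y^\star$ satisfying \eqref{eq:stat}. It is pure MA for $m>0$, with $\rho=\psi$ and $\theta=1$, and pure AR for $m<0$, with $\rho=\psi(0)$ and $\theta=\psi(0)/\psi$.

As $|m|\to\infty$, we have $(1+w/m)^m\to e^w$ uniformly on $|w|\le A$. So for $|m|$ large, $\bigl|\,|\psi(e^{-i\om})|^2-g(\om)\bigr|<3\delta$ for all $\om$. By \eqref{eq:gain} and \eqref{eq:msd}, for every $n\ge1$,
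\begin{align*}
  \bigl|\MSD_{Y^\star}(n)-\MSD_Y(n)\bigr|
  &\le\int_{-\pi}^{\pi}\bigl|\,|\psi(e^{-i\om})|^2-g(\om)\bigr|\,K_n(\om)S_{\Delta X}(\om)\ud\om\\
  &\le3\delta\MSD_X(n)\le3\delta L\MSD_Y(n)<\epsilon\MSD_Y(n).\qedhere
\end{align*}
\end{proof}

\begin{remark}
The original theorem does not require $Y^\star$ to satisfy \eqref{eq:restr}, but when $\MSD_X(n)\to\infty$ this can be arranged as well. Take $\epsilon<1$ and let $c=\psi(1)>0$. By Theorem~\ref{thm:restriction} and \eqref{eq:hf}, the ratio in \eqref{eq:approx} tends to $c^2$, so $|c^2-1|\le\epsilon$. The filter $Y^\star/c$ satisfies \eqref{eq:restr}, is itself a high-frequency noise model, and has relative error less than $2\epsilon/(1-\epsilon)$ at every lag.
\end{remark}

\end{document}
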